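# Trading Probability Queries for Probability–Revealing Samples in Robust Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability–revealing sample is a random element of a distribution on $[n]$ together with its probability. Onak and Sun showed that a few probability queries can do the work of $\sqrt n$ such samples. We determine how far this separation can be improved for robust algorithms, that is, algorithms that stay correct when the sampler and the table of probabilities are both slightly wrong.

Fix $j,q\ge1$ and let $n^{1-1/j}\le s\le n^{1-1/(j+1)}$. We construct a problem that is robustly solvable with $O(s)$ samples and $q$ queries, but without queries requires a number of samples of order
$$\max\left\{n^{1-1/(j+q)},\ (s^{j+1}n^q)^{1/(j+q+1)}\right\}.$$
We prove that, up to a polylogarithmic factor, this many samples replace every robust algorithm with these resources, even an adaptive one. The exponent is a staircase with infinitely many steps. For one query, the $\sqrt n$ bound persists up to $s=n^{1/4}$ and then breaks.

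For algorithms that only tolerate a perturbed input, we obtain the tight bound $\Theta(n^{q/(q+1)})$ when $s$, $q$, and the tolerance are suitable constants. Without tolerance, one query can replace $\Omega(n)$ samples.

## 1 INTRODUCTION

Onak and Sun [14] introduced the model in which each sample $x$ from a distribution $\mathcal D$ on $[n]$ arrives with its probability $\mathcal D[x]$. The pair is called a *PR-sample*. In an *$\alpha$-PR-sample*, the reported probability may be off by a factor of $\alpha$. The stronger dual model [2, 3] also allows a *query* for the probability of any element.

The two models have the same complexity for three of the five problems in [14]. For the two problems that compare unknown distributions, and for fixed accuracy, the complexities are $\Theta(\sqrt n)$ and $\Theta(1)$. One query already creates such a gap. To tell identical distributions from disjoint ones, sample an element of the first and ask for its probability in the second. We study how much larger the gap can be, as a function of the numbers of samples and queries.

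**Problems.** A *problem* is a pair $(\mathcal Y,\mathcal N)$ of disjoint sets of distributions on $[n]$. An algorithm solves it if it accepts each member of $\mathcal Y$ and rejects each member of $\mathcal N$ with probability at least $2/3$. A pair of distributions can be encoded as one distribution on two copies of the domain.

An *$(s,q)$-algorithm* draws $s$ PR-samples and makes at most $q$ queries, possibly adaptively. Thus it is a dual algorithm that learns the probabilities of its own samples for free. We consider two kinds of stability.

- **$\epsilon$-tolerant:** For every $\mathcal D\in\mathcal Y\cup\mathcal N$, it gives the answer for $\mathcal D$ with probability at least $2/3$ when run on any $\mathcal D'$ with $d_{\rm TV}(\mathcal D,\mathcal D')\le\epsilon$.
- **$\epsilon$-robust:** It does so even if it receives $(1+\epsilon)$-PR-samples from such a $\mathcal D'$, and its queries are answered from any fixed table $P:[n]\to[0,1]$ with $\|P-\mathcal D\|_1\le2\epsilon$.

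Robust algorithms are tolerant. Errors in sampled probabilities are as in [14], and tables with small total error have been considered as a model of learned predictors [5].

**Theorem 1.1** (Robust Algorithms). *Fix integers $j,q\ge1$. For large $n$ and $n^{1-1/j}\le s\le n^{1-1/(j+1)}$, let*
$$\Phi=\max\left\{n^{1-1/(j+q)},\ (s^{j+1}n^q)^{1/(j+q+1)}\right\}.$$
*For every fixed $\epsilon\in(0,1)$, each problem with an $\epsilon$-robust $(O(s),q)$-algorithm can be solved with $\Phi\cdot(\log n)^{O(1)}$ PR-samples and no queries. For some $\epsilon=\epsilon(j,q)>0$, there is a problem that has an $\epsilon$-robust $(O(s),q)$-algorithm and requires $\Omega(\Phi)$ PR-samples without queries.*

**Table 1:** The first steps of the staircase for one query

| Samples $s$ used with one query | Worst-case cost $\Phi$ without it |
|---|---|
| $1$ to $n^{1/4}$ | $n^{1/2}$ |
| $n^{1/4}$ to $n^{1/2}$ | $s^{2/3}n^{1/3}$ |
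| $n^{1/2}$ to $n^{5/9}$ | $n^{2/3}$ |
| $n^{5/9}$ to $n^{2/3}$ | $s^{3/4}n^{1/4}$ |
| $n^{2/3}$ to $n^{11/16}$ | $n^{3/4}$ |

The next two results show what happens when the assumption is weakened or removed.

**Theorem 1.2** (Tolerant Algorithms). *Let $s,q\ge1$, $s+q\le n/100$, and $\epsilon\in(0,1)$. Each problem with an $\epsilon$-tolerant $(s,q)$-algorithm can be solved with $O((s+1/\epsilon)\,n^{q/(q+1)})$ PR-samples. For every fixed $q$, there are constants $s$ and $\epsilon$ for which some such problem requires $\Omega(n^{q/(q+1)})$ PR-samples.*

**Theorem 1.3** (No Tolerance). *There is a property of distributions on $[n]$ that can be tested with one exact query and $O(1/\epsilon)$ PR-samples for every proximity parameter $\epsilon$, but requires $\Omega(n)$ PR-samples without queries for $\epsilon=0.09$.*

Our simulations use exact PR-samples, and we do not bound their running time. We leave open whether the whole staircase holds under tolerance alone.

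**Comparison to other models and related works.** The closest results concern strings over a finite alphabet. Goldreich and Ron [8] and Fischer, Lachish, and Vasudev [6] convert certain $q$-query testers into testers that read random positions. Dall'Agnol, Gur, and Lachish [4] handle adaptive algorithms with $n^{1-1/O(q^2\log^2q)}$ samples, assuming stability on only one side. Goldberg, Gur, and Saraogi [7] use a capped Horvitz–Thompson estimator to simulate adaptive relaxed decoders.

These conversions count every access as a query, so they give no sublinear bound for an algorithm that also takes polynomially many samples. In Theorem 1.1, each query may depend arbitrarily on all these samples. The samples also come from the unknown distribution itself, and elements of probability zero are never seen. We know of no earlier trade-off of this kind.

**Techniques.** Our examples hide a bit in the parity of $i+1+q$ positions. The algorithm waits for its sample to contain $i+1$ designated positions and queries the rest. One position is heavy and shared by many parity checks. Varying its weight produces the slopes of the staircase.

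For the simulation, we run the algorithm on all subsamples of one large sample and answer its queries by Horvitz–Thompson weighting [10]. Elements that are queried too often must be erased, as in the smoothing argument of Katz and Trevisan [11]. The difficulty is to find them, since a query may be triggered by a few rare elements that our sample misses. We add noise that can imitate any small trigger. A level-$d$ inequality then shows that a fresh sample detects the elements that have small triggers, and that large triggers contribute little variance.

That inequality belongs to the theory of global hypercontractivity [12, 13], and we prove the version we need. We apply it to a restriction of maximum weighted density, a device familiar from work on spread families [1].

## 2 APPLICATIONS

The simulation turns lower bounds for PR-samples into lower bounds for algorithms with queries. Rearranging Lemma 4.1 below gives the following.

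**Corollary 2.1.** *Fix $j,q\ge1$ and $\epsilon,\delta\in(0,1)$. If a problem requires $k\ge n^{1-1/(j+q)+\delta}$ PR-samples, then every $\epsilon$-robust $(s,q)$-algorithm for it has*
$$s\ge (k^{j+q+1}/n^q)^{1/(j+1)}\big/(\log n)^{O(1)}.$$

The bound of Onak and Sun therefore lies at a discontinuity. One query can reduce $\sqrt n$ samples to $O(1)$. For a robust algorithm, it cannot reduce $n^{1/2+\delta}$ samples below $n^{1/4+3\delta/2-o(1)}$. At the other extreme, if a problem requires $\Omega(n)$ PR-samples, then a constant number of queries saves a robust algorithm at most a polylogarithmic factor.

## 3 PRELIMINARIES

We assume that an $(s,q)$-algorithm draws its samples first, never repeats a query, and respects its budget whatever it is told. Once its samples and coins are fixed, it is a decision tree of depth at most $q$. Internal nodes are labeled by elements, edges by answers, and leaves by $1$ (accept) or $0$ (reject).

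We often draw a Poisson number of samples, so that the counts of different elements are independent. Aborting when the total is far above its mean adds an arbitrarily small constant to the error.

**Lemma 3.1.** *A problem with an $\epsilon$-tolerant algorithm can be solved with $O(n/\epsilon)$ PR-samples.*

*Proof.* After $k=\lceil3n/\epsilon\rceil$ samples, the expected mass of unseen elements is at most $n/(ek)\le\epsilon/8$. With probability $7/8$, every distribution that agrees with the revealed probabilities is therefore within distance $\epsilon$ of $\mathcal D$. Accept if some member of $\mathcal Y$ agrees with them. This is correct because tolerance forces members of $\mathcal Y$ and $\mathcal N$ to be more than $\epsilon$ apart. □

### 3.1 Evaluating a Tree from Samples

A *pool* is a batch of $\mathrm{Poi}(k)$ PR-samples. Let $P$ be a table such that $P[y]$ can be computed from $(y,\mathcal D[y])$ and is zero when $\mathcal D[y]=0$. Put $\zeta_y=0$ if $P[y]=0$. Otherwise put
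$$\zeta_y=\frac{\mathbf 1[y\text{ is in the pool}]}{1-e^{-k\mathcal D[y]}}-1.$$
The $\zeta_y$ are independent and have mean zero. When $P[y]>0$, the variance is $b_y=1/(e^{k\mathcal D[y]}-1)\le1/(k\mathcal D[y])$. Otherwise $b_y=0$.

The *value* of a leaf is its label. The value of a node labeled $y$ is
$$(1+\zeta_y)\cdot\mathrm{val}(\text{child for }P[y])-\zeta_y\cdot\mathrm{val}(\text{child for }0).$$
If $y$ is not in the pool, this equals the value of the child for $0$. Hence the value of the root can be computed from the pool by visiting at most $2^q$ internal nodes.

By induction on the depth, the value of the root is a multilinear polynomial
$$\sum_{|U|\le q}a_U\prod_{y\in U}\zeta_y,\qquad\sum_U|a_U|\le3^q. \tag{1}$$
Its coefficients depend only on the tree and on $P$. The constant term $a_\emptyset$ is the output of the tree on $P$. Moreover, $a_U=0$ unless every member of $U$ labels a node.

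### 3.2 Averaging over Subsamples

Let $|X|\le n$ and $n\ge2$. Let $S\subseteq X$ contain each $x$ independently with probability $\sigma_x\in(0,1/2]$. Put $\xi_x=\mathbf 1[x\in S]-\sigma_x$ and $v_x=\sigma_x(1-\sigma_x)$, and write $\xi_T$ and $v_T$ for products over $T$. Every function of $S$ has an orthogonal expansion $F=\sum_Tc_T\xi_T$. Its weight at level $d$ is $W_d(F)=\sum_{|T|=d}v_Tc_T^2$. Set $p=\log_2(2n)$.

We use the Burkholder–Rosenthal inequality in the following form.

**Theorem 3.2** (Pinelis [15, Theorem 4.1]). *There is an absolute constant $C_0\ge1$ such that, for $p\ge2$, martingale differences $d_i$ in a Hilbert space satisfy*
$$\Big\|\sum_id_i\Big\|_p\le C_0\,p\left(\Big\|\Big(\sum_i\mathbb E_{i-1}|d_i|^2\Big)^{1/2}\Big\|_p+\Big\|\max_i|d_i|\Big\|_p\right).$$

**Lemma 3.3.** *Let $C=3C_0$. Suppose that $F:2^X\to[1/n,2]$ has mean $\mu$, that $R\ge1$, and that $\mathbb EF(S\cup T)\le MR^{|T|}$ for all $T\subseteq X$. Then $W_d(F)\le(8Cp)^{2d}\mu MR^d$ for all $d\ge0$.*

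*Proof.* For $f=\sum_{|T|=d}c_T\xi_T$ with coefficients in a Hilbert space, define
$$N(f)=\max_U\Big(\sum_{T\supseteq U,\ |T|=d}v_{T\setminus U}|c_T|^2\Big)^{1/2}.$$
We first show by induction on $d$ that
$$\|f\|_p\le(Cp)^dN(f).\tag{2}$$
The case $d=0$ is trivial. Order $X$ and write $f=\sum_x\xi_xf_x$, where $f_x$ involves only elements before $x$. Apply Theorem 3.2 to this sum.

The first term in that theorem is $\|g\|_p$, where $g=(\sqrt{v_x}f_x)_x$ takes values in a direct sum of Hilbert spaces. The second is at most $n^{1/p}\max_x\|f_x\|_p\le2\max_x\|f_x\|_p$. The polynomials $g$ and $f_x$ are homogeneous of degree $d-1$. Each sum defining $N(g)$ or $N(f_x)$ is part of a sum defining $N(f)$. The induction hypothesis now gives (2).

We prove the lemma by another induction on $d$. For $d=0$, it follows from $\mu\le M$. For $d\ge1$, let $f$ be the degree-$d$ part of $F$. Since $F\le2$ and $\mu\ge1/n$, we have $\|F\|_{p/(p-1)}\le\mu(2/\mu)^{1/p}\le2\mu$. By Hölder's inequality and (2),
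$$W_d(F)=\mathbb E[Ff]\le2\mu(Cp)^dN(f).\tag{3}$$
If $U=\emptyset$ attains the maximum in $N(f)$, then $N(f)=\sqrt{W_d(F)}$. Thus $W_d(F)\le4(Cp)^{2d}\mu^2$, which suffices.

Otherwise the maximum is attained at a set $U$ of size $u\in[d]$. Consider
$$\Delta(S)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}F(S\cup U').$$
For $T$ disjoint from $U$, the coefficient of $\xi_T$ in $\Delta$ is $c_{T\cup U}\prod_{x\in U}(1-\sigma_x)$. Hence $N(f)\le2^u\sqrt{W_{d-u}(\Delta)}$.

Each function $F(\cdot\cup U')$ satisfies the hypothesis with $MR^u$ in place of $M$, and its mean is at most $MR^u$. By induction and the triangle inequality,
$$N(f)\le4^u(8Cp)^{d-u}MR^{(d+u)/2}\le4^d(8Cp)^{d-1}MR^d.$$
Substituting into (3) finishes the proof. □

Let $\Lambda=17(8Cp)^2=O(\log^2n)$, and suppose that $\sigma_x\le\rho\le1/\Lambda$ for all $x$. Let $Z$ contain each $x$ independently with probability $\sigma_x/\rho$. Keeping each element of $Z$ independently with probability $\rho$ gives a set $Z_\rho$ distributed as $S$. Write $\bar F(Z)=\mathbb E[F(Z_\rho)\mid Z]$.

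**Lemma 3.4.** *Every $F$ satisfies $\mathrm{Var}\,\bar F\le\rho\,\mathrm{Var}\,F$. If $F:2^X\to[1/n,2]$ has mean $\mu$ and $\mathbb EF(S\cup T)\le M(\Lambda\rho)^{-|T|}$ for all $T$, then $\mathrm{Var}\,\bar F\le\mu M/16$.*

*Proof.* Averaging replaces each $\xi_x$ by $\rho\mathbf 1[x\in Z]-\sigma_x$. These variables are independent and centered, with variances $\sigma_x(\rho-\sigma_x)\le\rho v_x$. Therefore $\mathrm{Var}\,\bar F\le\sum_{d\ge1}\rho^dW_d(F)$, which gives the first claim. Under the hypothesis of the second, Lemma 3.3 bounds this sum by $\mu M\sum_{d\ge1}17^{-d}=\mu M/16$. □

## 4 ROBUST ALGORITHMS

The two halves of Theorem 1.1 follow from Lemma 4.1 and Lemma 4.5.

### 4.1 Upper Bound

**Lemma 4.1.** *Fix $j,q\ge1$ and $\epsilon\in(0,1)$. For every $s\ge1$, a problem with an $\epsilon$-robust $(s,q)$-algorithm $\mathcal A$ can be solved with*
$$\left(n^{1-1/(j+q)}+(s^{j+1}n^q)^{1/(j+q+1)}\right)(\log n)^{O(1)}$$
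*PR-samples.*

Let $k$ be the sum in parentheses multiplied by $(\log n)^\beta$, where the constant $\beta\ge3$ is chosen at the end. We may assume that $n$ is large. By Lemma 3.1, we may also assume that $k\le n$. Then $s\le n$ and $k\ge s(\log n)^\beta$. Put
$$\eta=\epsilon/1000,\qquad t=100s,\qquad\rho=t/k,$$
and note that $\Lambda\rho\le1$.

**Rounding.** Let $V=\{(\eta/n)(1+\eta)^i:i\ge0\}\cap(0,1]$ and $L=|V|=O(\log n)$. Round $\mathcal D[x]$ down to a number $w_x\in V\cup\{0\}$. Then $\|w-\mathcal D\|_1\le2\eta$.

Call $x$ *heavy* if $w_x>1/(2k)$ and *light* if $0<w_x\le1/(2k)$. With probability $0.99$, a batch of $O(k\log n)$ samples contains all heavy elements. We assume from now on that they are known.

Let $X$ be the set of light elements, and put $\sigma_x=1-e^{-tw_x}\le\rho/2$. We use $S$ and $Z$ as in Section 3.2. A batch of $\mathrm{Poi}(2k)$ samples contains a light $x$ with probability at least
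$$1-e^{-2kw_x}\ge kw_x\ge\sigma_x/\rho.$$
Since both probabilities are known once $x$ is seen, we can thin this batch to obtain a copy of $Z$.

**A noisy run.** Algorithm 1 turns a set of light elements into a random decision tree. It needs $w_x$ only for heavy elements and for members of the set.

---

**Algorithm 1:** The tree $\mathcal T(S)$ for $S\subseteq X$

1. Independently for each $x\in[n]$, *overwrite* $x$ with the value $w'_x=v$ with probability $\gamma_v=\eta^2/(Lnv)$, for each $v\in V$. With the remaining probability, keep $w'_x=w_x$.
2. If $x$ is heavy or overwritten, draw $N_x\sim\mathrm{Poi}(tw'_x)$. Otherwise, if $x\in S$, draw $N_x$ from $\mathrm{Poi}(tw_x)$ conditioned on being positive. In all other cases, set $N_x=0$.
3. List $N_x$ copies of $(x,w'_x)$ for every $x$, in random order. If there are fewer than $s$ entries, **return** a rejecting leaf.
4. Give the first $s$ entries and fresh coins to $\mathcal A$. **Return** its decision tree, restricted to answers in $V\cup\{0\}$.

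---

Step 1 is well defined, since $\sum_v\gamma_v\le\eta$.

**Lemma 4.2.** *Let $\mathcal D\in\mathcal Y\cup\mathcal N$, and let $P$ be a fixed table with values in $V\cup\{0\}$ and $\|P-\mathcal D\|_1\le2\epsilon$. For random $S$, the output of $\mathcal T(S)$ on $P$ is correct with probability at least $0.65$.*

*Proof.* In expectation, overwriting removes mass at most $\eta$ and adds mass $\eta^2$. By Markov's inequality, with probability $0.99$ we have $\|w'-\mathcal D\|_1\le202\eta\le\epsilon/4$. Fix such a $w'$.

Then $\mathcal D'=w'/\|w'\|_1$ is within distance $\epsilon$ of $\mathcal D$, and $w'$ approximates $\mathcal D'$ within a factor of $1+\epsilon$. Over the choice of $S$, the counts $N_x$ are independent $\mathrm{Poi}(tw'_x)$ variables. Their sum has mean at least $75s$, so it is at least $s$ with probability $0.99$. In that case $\mathcal A$ receives $s$ independent $(1+\epsilon)$-PR-samples from $\mathcal D'$. The probability of a correct output is thus at least $0.99^2\cdot2/3>0.65$. □

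For $y\in[n]$, define
$$F_y(S)=\frac1n+\Pr[y\text{ labels a node of }\mathcal T(S)].$$
Then $1/n\le F_y\le2$ and $\sum_yF_y(S)\le Q$, where $Q=1+(L+1)^q$. The noise limits the effect of inserting elements into $S$.

**Lemma 4.3.** *Let $\kappa=\eta^2t/(4Ln)$. For all $S,T\subseteq X$ and all $y$, we have $F_y(S)\ge\kappa^{|T|}F_y(S\cup T)$.*

*Proof.* Define the *state* of $x$ to be $(N_x,w'_x)$ if $N_x>0$, and empty otherwise. The states are independent, and the tree depends only on them and on further independent coins. Inserting a light $x\notin S$ changes only the law of the state of $x$.

Let $\omega$ be the part of this law that comes from overwriting $x$. It does not depend on $S$. Let $\nu$ be the law of $(N,w_x)$, where $N\sim\mathrm{Poi}(tw_x)$ is conditioned on being positive. The law of the state is at least $\omega$ before the insertion and at most $\omega+\nu$ after it.

Overwriting with the value $w_x$ shows that $\omega\ge\gamma_{w_x}\sigma_x\nu\ge2\kappa\nu$, because $\sigma_x\ge tw_x/2$. Since $\kappa\le1/2$, we get $\omega+\nu\le\omega/\kappa$. Insert the elements of $T$ one at a time. □

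**Finding the overused elements.** Put
$$\mu_y=\mathbb EF_y(S),\qquad M_y=\max_{T\subseteq X}(\Lambda\rho)^{|T|}\,\mathbb EF_y(S\cup T).$$
Since $\mu_y\le M_y$, Lemma 3.4 gives
$$\mathbb E\bar F_y(Z)^2\le2\mu_yM_y.\tag{4}$$
The simulator does not know $M_y$, but it can compute $\bar F_y(Z)$. The next lemma shows that this suffices.

**Lemma 4.4.** *For each $y$, with probability at least $3/4$ over $Z$,*
$$M_y\le2(\Lambda\rho)^{j+1}+2(\Lambda\rho/\kappa)^j\,\bar F_y(Z).$$

*Proof.* Let $T$ attain the maximum defining $M_y$. If $|T|>j$, then $M_y\le2(\Lambda\rho)^{j+1}$.

Otherwise let $F'(S)=F_y(S\cup T)$, which has mean $\mu'=M_y(\Lambda\rho)^{-|T|}$. By the maximality of $T$, every $T'$ satisfies
$$\mathbb EF'(S\cup T')\le M_y(\Lambda\rho)^{-|T\cup T'|}\le\mu'(\Lambda\rho)^{-|T'|}.$$
Lemma 3.4 gives $\mathrm{Var}\,\bar{F'}\le\mu'^2/16$. By Chebyshev's inequality, $\bar{F'}(Z)\ge\mu'/2$ with probability at least $3/4$. In that case, Lemma 4.3 yields
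$$\bar F_y(Z)\ge\kappa^{|T|}\bar{F'}(Z)\ge\frac{M_y}2\left(\frac\kappa{\Lambda\rho}\right)^{|T|}.$$
Finally, $|T|\le j$ and $\Lambda\rho/\kappa=4\Lambda Ln/(\eta^2k)\ge1$. □

---

**Algorithm 2:** Simulating a robust algorithm

1. Find the heavy elements.
2. Draw $r=\lceil\log_2(100n)\rceil$ independent copies $Z_1,\dots,Z_r$ of $Z$, and set $h_y=\max_i\bar F_y(Z_i)$.
3. Define $P[y]=w_y$ if $w_y\ge\eta h_y/(rQ)$, and $P[y]=0$ otherwise.
4. Draw a fresh copy of $Z$ and an independent pool of $\mathrm{Poi}(k)$ PR-samples.
5. Let $E$ be the value of $\mathcal T(Z_\rho)$ for this table and pool, averaged over $Z_\rho$ and the coins of Algorithm 1. **Accept** if $E\ge1/2$, and **reject** otherwise.

---

*Proof of Lemma 4.1.* Algorithm 2 uses $O(k\log n)$ samples. The table in Step 3 is implicit, but $P[y]$ can be computed from $(y,\mathcal D[y])$, as Section 3.1 requires.

By Lemma 4.4 and the union bound, with probability $0.99$ every $y$ satisfies
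$$M_y\le2(\Lambda\rho)^{j+1}+2(\Lambda\rho/\kappa)^jh_y.\tag{5}$$
Fix such an outcome of Step 2. Since $\sum_yh_y\le rQ$, Step 3 erases mass at most $\eta$. Hence $\|P-\mathcal D\|_1\le3\eta$, and Lemma 4.2 applies.

By (1), we can write $E=\sum_U\bar a_U(Z)\prod_{y\in U}\zeta_y$, where $\bar a_U(Z)$ is the average coefficient. The mean of $\bar a_\emptyset(Z)$ is at least $0.65$ for $\mathcal D\in\mathcal Y$ and at most $0.35$ for $\mathcal D\in\mathcal N$. Its variance is at most $\rho=o(1)$ by Lemma 3.4. It remains to show that $E-\bar a_\emptyset(Z)$ is small.

Let $B=rQn/(\eta k)\ge1$. The threshold in Step 3 and the bound $h_y\ge1/n$ give
$$b_y\le\frac B{nh_y}\le B.\tag{6}$$
A coefficient $a_U$ with $y\in U$ vanishes unless $y$ labels a node, so $\sum_{U\ni y}|\bar a_U(Z)|\le3^q\bar F_y(Z)$. The products of the $\zeta_y$ are orthogonal, and therefore
$$
\begin{aligned}
\mathbb E\,(E-\bar a_\emptyset(Z))^2
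&=\sum_{U\ne\emptyset}\mathbb E\,\bar a_U(Z)^2\prod_{y\in U}b_y\\
&\le9^qB^{q-1}\sum_yb_y\,\mathbb E\bar F_y(Z)^2\\
&\le4\cdot9^q\,QB^q\left((\Lambda\rho)^{j+1}+\frac{(\Lambda\rho/\kappa)^j}n\right).
\end{aligned}
$$
The last step uses (4), (5), (6), and $\sum_y\mu_y\le Q$.

For a constant $\beta_0$ that does not depend on $\beta$, the last expression is at most
$$(\log n)^{\beta_0}\left(\frac{s^{j+1}n^q}{k^{j+q+1}}+\frac{n^{j+q-1}}{k^{j+q}}\right)\le2(\log n)^{\beta_0-\beta}.$$
Choose $\beta=\beta_0+3$. By Chebyshev's inequality, $E$ lies on the correct side of $1/2$ with probability $1-o(1)$. □

### 4.2 Lower Bound

**Lemma 4.5.** *Fix $i\ge0$ and $q\ge1$. There is an $\epsilon>0$ for which the following holds for large $n$. If $s\ge1$ is a real number with $n^{i-1/(i+q)}\le s^{i+1}\le n^i$, then some problem has an $\epsilon$-robust $(O(s),q)$-algorithm and requires $\Omega((s^{i+1}n^q)^{1/(i+q+1)})$ PR-samples without queries.*

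This implies the lower bound in Theorem 1.1. If the second term of $\Phi$ is the larger one, then $s^{j+1}\ge n^{j-1/(j+q)}$, and we take $i=j$. Otherwise we take $i=j-1$ and use $n^{1-1/j}\le s$ in place of $s$.

*Proof.* Constants in asymptotic notation depend only on $i$ and $q$. Put
$$c=\frac1{4(i+q+1)},\qquad G=\left\lceil\frac{c\,s^{i+1}}{n^{i-1}}\right\rceil,\qquad H=\left\lfloor\frac{2cn}G\right\rfloor.$$
Then $cn\le GH\le2cn$ and $H=\Theta(n^i/s^{i+1})$. The lower bound on $s$ implies that $G/s=\Omega(n^{q/((i+q)(i+1))})$, which tends to infinity.

*The problem.* A *slot* of mass $m$ is a pair of elements that stores one bit. The element indexed by the bit has probability $m$, and the other has probability $0$.

There are $G$ groups. Each has one *hub* slot of mass $m_0=1/(2G)$. Each also has $H$ *blocks*, and every block consists of the hub and $i+q$ private slots of mass $m_1=1/(2GH(i+q))=\Theta(1/n)$. The masses sum to $1$, and the slots use at most $n$ elements. A distribution of this form is in $\mathcal Y$ if all blocks have even parity, and in $\mathcal N$ if all blocks have odd parity.

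*Hardness.* Choose $\mathcal Y$ or $\mathcal N$ with equal probability, and then a uniformly random member. Draw $k$ PR-samples. The sequence of sampled slots and the revealed probabilities are independent of the stored bits. The probability that all slots of some block are sampled is at most
$$GH\,(km_0)(km_1)^{i+q}=O\left(\frac{k^{i+q+1}}{s^{i+1}n^q}\right).$$
This is below $1/4$ if $k$ is a small enough multiple of the claimed bound.

Suppose that no block is fully sampled. In each group, select the hub if it is unsampled, and otherwise select one unsampled private slot in each block. Flipping the selected bits is a bijection between $\mathcal Y$ and $\mathcal N$ that preserves all samples. Thus no algorithm succeeds with probability above $1/2+1/8<2/3$.

*The algorithm.* Draw $\mathrm{Poi}(\lambda s)$ samples for a large constant $\lambda$, aborting if this number exceeds $2\lambda s$. Keep a sample only if it lies in a slot, of mass $m$ say, and its reported probability is in $[m/2,2m]$.

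A block is *ready* if samples were kept from its hub and from its first $i$ private slots. Choose any ready block, and read these $i+1$ bits from the samples. Read each of the other $q$ bits by querying the element indexed by $1$ and comparing the answer with $m_1/2$. Accept if the parity is even. If no block is ready, reject.

*Robustness.* Let $\mathcal D'$ and $P$ be as in the definition of robustness, with $\epsilon\le1/10$. A slot of mass $m$ is *damaged* if its two elements contribute more than $m/10$ to
$$\|\mathcal D'-\mathcal D\|_1+\|P-\mathcal D\|_1\le4\epsilon.$$
A block is damaged if one of its slots is. Damaged slots have total mass at most $40\epsilon$, so at most an $80(i+q+1)\epsilon$ fraction of the blocks is damaged.

In an undamaged slot, the correct element is kept whenever it is drawn, the other element is never kept, and the query reads the correct bit. It therefore suffices that some undamaged block is ready and no damaged block is.

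Take $\epsilon$ so small that at most a quarter of the blocks are damaged. Then at least $G/2$ groups each have at least $H/2$ undamaged blocks. In such a group, a sample from the hub is kept with probability $\Omega(\lambda s/G)$, since $G\ge\lambda s$ for large $n$. Independently, the first $i$ private slots of some undamaged block all have kept samples with probability
$$\Omega(\min\{1,H(s/n)^i\})=\Omega(1/s).$$
The groups are independent, so an undamaged block is ready with probability $1-e^{-\Omega(\lambda)}$.

An element of a slot of mass $m$ can be kept only if its probability under $\mathcal D'$ is at most $3m$. Hence any fixed block is ready with probability at most
$$(6\lambda sm_0)(6\lambda sm_1)^i=O(\lambda^{i+1}/n).$$
There are $O(\epsilon n)$ damaged blocks, so one of them is ready with probability $O(\epsilon\lambda^{i+1})$. The probability of aborting is at most $1/\lambda$. Choosing $\lambda$ large and then $\epsilon$ small makes the total error less than $1/3$. □

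## 5 TOLERANT ALGORITHMS

The lower bound in Theorem 1.2 is Lemma 4.5 with $i=0$ and $s=1$. For the upper bound, we show that a tolerant algorithm does not notice small erasures. We then erase queried elements as we go.

Let $\mathcal A$ be an $\epsilon$-tolerant $(s,q)$-algorithm with $s+q\le n/100$, and let $\eta=\min\{\epsilon,1/(100s)\}$. For $K\subseteq[n]$, run $\mathcal A$ on exact PR-samples from $\mathcal D$, answering queries in $K$ by $0$ and all other queries truthfully. Let $A(K)$ be the probability that it accepts.

**Lemma 5.1.** *If $\mathcal D[K]\le\eta$, then $A(K)\ge0.64$ for $\mathcal D\in\mathcal Y$ and $A(K)\le0.36$ for $\mathcal D\in\mathcal N$.*

*Proof.* Some element $z$ is sampled or queried in this experiment with probability at most $(s+q)/n\le0.01$. Obtain $\mathcal D'$ by moving all the mass of $K$ to $z$. Then $d_{\rm TV}(\mathcal D,\mathcal D')\le\epsilon$.

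Couple the experiment with a run on $\mathcal D'$ by replacing samples in $K$ with $z$. The runs agree unless the experiment touches $z$ or samples from $K$. This happens with probability at most $0.01+s\eta\le0.02$. □

*Proof of the upper bound in Theorem 1.2.* Put $u=2000\,n^{q/(q+1)}$. If $u>n$, use Lemma 3.1. Otherwise let $k=u/\eta$ and $N=\lfloor u/(40\cdot2^q)\rfloor$. We have
$$\frac{80\cdot2^q}u\left(\frac{18n}u\right)^q=\frac{80\cdot36^q}{2000^{q+1}}\le\frac1{1000}.$$
This implies that $N\ge1$ and $(18n/u)^q/N\le1/1000$.

Draw one pool of $\mathrm{Poi}(k)$ samples, and perform $N$ rounds. In round $\ell$, draw $s$ fresh samples and fresh coins to obtain a tree of $\mathcal A$. An element is *examined* when a node with its label is visited during an evaluation.

Let $K_\ell$ consist of the elements of probability below $\eta/(2n)$, together with the previously examined elements that are not in the pool. Let $P_\ell$ be $\mathcal D$ with the entries in $K_\ell$ set to zero. Let $E_\ell$ be the value of the tree for $P_\ell$, computed as in Section 3.1, except that $\zeta_y=0$ for all previously examined $y$. This is possible because $P_\ell[y]$ is already known for those elements. Accept if the average of the $E_\ell$ is at least $1/2$.

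Reveal whether an element is in the pool only when it is first examined. Given the earlier rounds, the remaining $\zeta_y$ are independent and centered, with variances at most $2n/u$. By (1), the conditional mean of $E_\ell$ is $A(K_\ell)$, and its conditional second moment is at most $(18n/u)^q$. The variables $E_\ell-A(K_\ell)$ are thus martingale differences. By Chebyshev's inequality, their average is at most $0.1$ in absolute value with probability at least $0.9$.

A newly examined element $y$ adds expected mass at most $\mathcal D[y]e^{-k\mathcal D[y]}\le1/k$ to the erased set. The expected total is at most $N2^q/k\le\eta/40$. The elements of probability below $\eta/(2n)$ have total mass at most $\eta/2$. Hence, with probability at least $0.95$, we have $\mathcal D[K_\ell]\le\eta$ in every round.

By Lemma 5.1, the answer is correct with probability at least $0.85$. The number of samples is $O(k+sN)=O((s+1/\epsilon)n^{q/(q+1)})$. □

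## 6 ALGORITHMS WITHOUT TOLERANCE

We prove Theorem 1.3. A proof of linear length makes any property easy to test [9], and an exact probability can hold such a proof.

*Proof of Theorem 1.3.* Let $m=\lfloor(n-2)/2\rfloor$ be large. The binary entropy of $0.1$ is less than $0.47$. By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subseteq\{0,1\}^m$ of dimension at most $m/2$ whose dual has distance above $m/10$. Any set of at most $m/10$ coordinates of a random codeword is uniformly distributed.

Put $\tau=1/(100m)$. For $z\in\{0,1\}^m$ and $a\in[0,\tau]$, let $\mathcal D_{z,a}$ store $z$ in $m$ slots of mass $(1-\tau)/m$. It gives two special elements the probabilities $a$ and $\tau-a$. Assign distinct tags $a(z)\in[0,\tau]$ to the codewords. The property is $\{\mathcal D_{z,a(z)}:z\in\mathcal C\}$.

The tester queries the first special element and rejects if the answer is not a tag. Otherwise, the tag identifies one member of the property. The tester checks identity to that member with $O(1/\epsilon)$ PR-samples [14, Theorem 1.1].

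For the lower bound, compare a random member of the property with $\mathcal D_{z,0}$ for uniformly random $z$. Except with probability $2^{m/2+0.47m-m}=o(1)$, the string $z$ differs from every codeword in more than $m/10$ positions. Then $\mathcal D_{z,0}$ is $0.09$-far from the property.

A batch of at most $m/10$ samples contains a special element with probability at most $1/1000$. Conditioned on containing neither special element, it has the same law in both cases. Hence $\Omega(n)$ PR-samples are necessary. □

## References

[1] Ryan Alweiss, Shachar Lovett, Kewen Wu, and Jiapeng Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 194(3), 2021.

[2] Tugkan Batu, Sanjoy Dasgupta, Ravi Kumar, and Ronitt Rubinfeld. The complexity of approximating the entropy. *SIAM J. Comput.*, 35(1):132–150, 2005.

[3] Clément L. Canonne and Ronitt Rubinfeld. Testing probability distributions underlying aggregated data. In *ICALP*, pages 283–295, 2014.

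[4] Marcel Dall'Agnol, Tom Gur, and Oded Lachish. A structural theorem for local algorithms with applications to coding, testing, and privacy. In *SODA*, 2021. arXiv:2010.04985.

[5] Talya Eden, Piotr Indyk, Shyam Narayanan, Ronitt Rubinfeld, Sandeep Silwal, and Tal Wagner. Learning-based support estimation in sublinear time. In *ICLR*, 2021. arXiv:2106.08396.

[6] Eldar Fischer, Oded Lachish, and Yadu Vasudev. Trading query complexity for sample-based testing and multi-testing scalability. In *FOCS*, 2015. arXiv:1504.00695.

[7] Guy Goldberg, Tom Gur, and Sidhant Saraogi. Lower bounds for adaptive relaxed locally decodable codes via the capped Horvitz–Thompson estimator. arXiv:2611.04678, 2026.

[8] Oded Goldreich and Dana Ron. On sample-based testers. *ACM Trans. Comput. Theory*, 8(2), 2016.

[9] Tom Gur and Ron D. Rothblum. Non-interactive proofs of proximity. *Comput. Complexity*, 27(1), 2018.

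[10] Daniel G. Horvitz and Donovan J. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, 47(260):663–685, 1952.

[11] Jonathan Katz and Luca Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, pages 80–86, 2000.

[12] Peter Keevash, Noam Lifshitz, Eoin Long, and Dor Minzer. Hypercontractivity for global functions and sharp thresholds. *J. Amer. Math. Soc.*, 37(1), 2024.

[13] Nathan Keller, Noam Lifshitz, and Omri Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356, 2023.

[14] Krzysztof Onak and Xiaorui Sun. Probability–revealing samples. In *AISTATS*, PMLR 84, pages 2018–2026, 2018.

[15] Iosif Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22(4):1679–1706, 1994.
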